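# Multipoint Root-Finding Methods of Optimal Order That Converge Uniformly as Two Zeros Coalesce

Claude

*Autonomous unpublished manuscript*

For every $n\ge3$ we construct a multipoint method without memory for a smooth real equation $f(x)=0$. It uses $n-1$ values of $f$ and one value of $f'$, and it has the optimal order $2^{n-1}$ at every simple zero. Suppose that the derivatives of $f$ are bounded near a zero $r$, that $|f'(r)|+|f''(r)|$ is bounded below, and that a parameter of the method is large enough in terms of these bounds. Then one step from a small distance $e$ ends within $C\,(e^2/(|f'(r)|+e))^{2^{n-2}}$ of a zero. Neither $C$ nor the admissible range of $e$ depends on $f'(r)$. For $n=4$ this strengthens the eighth-order theorem of Sharma and Sharma with the same number of evaluations. We prove that no deterministic method using $n$ values of $f$ or its derivatives has uniform order above $2^{n-2}$ on this class. For clusters of at most $m\le n$ zeros that obey a Hölder error bound, the best uniform order lies between $\gamma_m2^n$ and $2^{n-m}$, where $\gamma_m>0$ depends only on $m$.

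## 1. Introduction

Equations that depend on a parameter often have zeros lying very close together, for instance near a turning point or a tangency. Such zeros are simple, so the usual convergence theorems apply. They apply, however, only in a neighbourhood that shrinks with the distance between the zeros.

Let $r$ be a zero of a smooth function $f:\mathbb R\to\mathbb R$. Most multipoint methods begin with the Newton step

$$w=x-\frac{f(x)}{f'(x)}. \tag{1.1}$$

Sharma and Sharma [1] continue with

$$z=w-\omega\Big(\frac{f(w)}{f(x)}\Big)\frac{f(w)}{f'(x)},\qquad x_+=z-W\Big(\frac{f(z)}{f(x)}\Big)\frac{f[x,w]\,f(z)}{f[x,z]\,f[w,z]}. \tag{1.2}$$

Their Theorem 4.1 gives order eight at a simple zero for smooth weights with $\omega(0)=1$, $\omega'(0)=2$, $\omega''(0)=8$ and $W(0)=W'(0)=1$. Kung and Traub [2] had obtained order $2^{n-1}$ from $n$ evaluations and conjectured that this is the maximum. Colbrook [3] has recently proved the conjecture, so the exponent eight cannot be raised.

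The dependence on the conditioning of the zero can still be improved. The error constant found in [1] has degree up to seven in $1/f'(r)$. Moreover, outside a close pair of zeros, (1.2) may reduce the error only by a constant factor (Example 6.1).

Two lines of earlier work bear on this difficulty. The first, going back to Schröder [5], treats zeros of known multiplicity and now includes eighth-order methods with four evaluations [6–8]. These theorems require the zero to be exactly multiple. The second treats a cluster as a multiple zero until its members can be told apart. This idea appears in polynomial algorithms such as those of Renegar [10] and of Sagraloff and Mehlhorn [12]. For analytic functions, Giusti, Lecerf, Salvy and Yakoubsohn [11] show that Schröder's iteration approaches a cluster quadratically down to the scale of its diameter. We borrow this idea. To our knowledge, the highest order that $n$ evaluations can guarantee through a coalescence of zeros has not been determined before.

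In this paper we determine it for pairs. Assume that the derivatives of $f$ are bounded near $r$ and that $f'(r)$ and $f''(r)$ are not both small. With a sufficiently large parameter, and for small $e=|x-r|$, our first method returns a point within

$$C\left(\frac{e^2}{|f'(r)|+e}\right)^{2^{n-2}} \tag{1.3}$$

of a zero. This gives order $2^{n-1}$ at each simple zero and order $2^{n-2}$ uniformly. A version without a parameter loses only a logarithmic factor in the uniform bound.

When $|f'(r)|$ is much larger than $e$, the bound (1.3) comes from classical interpolatory iteration [4]. What is new is the remaining range, together with lower bounds showing that the power of $|f'(r)|$ and the uniform order are both best possible. Uniformity over close pairs therefore costs exactly one evaluation.

For clusters of at most $m$ zeros with a Hölder error bound, we show that the cost is at least $m-1$ evaluations and at most a number depending only on $m$. We do not determine it exactly for $m\ge3$.

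Section 2 contains the definitions and Section 3 the methods. Convergence is proved in Section 4 and the lower bounds in Section 5. Section 6 gives particular forms and examples, and Section 7 concludes.

## 2. Basic Definitions

Throughout, $n\ge3$ and $m\ge2$. Functions belong to $C^\infty(\mathbb R)$, $Z$ denotes the set of real zeros of $f$, and arithmetic is exact.

**Definition 2.1.** An *$n$-evaluation method* receives a point $x$, requests at most $n$ numbers $f^{(j)}(y)$, and returns a real number $T_f(x)$. Each pair $(y,j)$, and the output, may be an arbitrary function of $x$ and the preceding answers. The method has *order $p$ at $r$* if $T_f(x)-r=O(|x-r|^p)$ as $x\to r$, with a constant that may depend on $f$.

**Definition 2.2.** Let $M\ge1$. A zero $r$ of $f$ has *type $(m,M)$* if

- **(a)** $|f^{(j)}(t)|\le M$ for $|t-r|\le1$ and $1\le j\le n+m$;
- **(b)** $\max_{1\le j\le m}|f^{(j)}(r)|\ge1/M$;
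- **(c)** $|f(t)|\ge \operatorname{dist}(t,Z)^m/M$ for $|t-r|\le1/M$.

Conditions (a) and (b) allow at most $m$ zeros near $r$, at arbitrary mutual distances. Condition (c) is the Hölder error bound: a small residual must indicate a nearby real zero. Our convergence theorem for pairs does not need (c).

If $f$ is monotone on $[r-1,r+1]$, then (c) follows from (a) and (b) after enlarging $M$. Indeed, $|f(t)|$ is then the maximum of $|f|$ between $r$ and $t$. For $t$ near $r$, this maximum is at least a constant times $|t-r|^m$, by Taylor's formula and the equivalence of norms on polynomials of degree at most $m$.

**Definition 2.3.** A method has *uniform order $p$* for a given $m$ if for every $M$ there are $C,\varepsilon>0$ such that

$$\operatorname{dist}(T_f(x),Z)\le C|x-r|^p$$

whenever $r$ is a zero of $f$ of type $(m,M)$ and $|x-r|\le\varepsilon$. We write $p(n,m)$ for the supremum of the uniform orders of all $n$-evaluation methods. The corresponding *efficiency index* is $p(n,m)^{1/n}$.

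From here on, constants implied by $\lesssim$, $\asymp$ and $O$ depend only on $n$, $m$ and $M$, unless stated otherwise.

## 3. The Methods

If a computed value of $f$ vanishes, the methods return that point at once. Ties are broken by taking the smallest candidate. If an instruction cannot be carried out and no other rule is given, the output is $x$.

### 3.1. The regular branch

Both methods first evaluate $f(x)$ and $f'(x)$ and put $y_1=y_2=x$. Given nodes $y_1,\dots,y_k$, let $H_k$ be the Hermite interpolant of $f$ of degree less than $k$, and put

$$\Omega_k(t)=\prod_{i=1}^k(t-y_i).$$

The *refinement step* is the classical rule

$$y_{k+1}=\text{the real zero of }H_k\text{ nearest to }y_k. \tag{3.1}$$

To *refine from* a new node means to evaluate $f$ there and apply (3.1), repeatedly, until $y_{n+1}$ is obtained. That point is returned without evaluation. A zero of $H_k$ is never an old node, since $f$ is nonzero at the old nodes.

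Let $\kappa\ge1$ be either a fixed parameter or the *automatic value*

$$\kappa=\max\{1,\ \ln(1/|f(x)|)\}. \tag{3.2}$$

If

$$f'(x)^2\ge\kappa|f(x)|, \tag{3.3}$$

both methods refine from the Newton point $y_3$. They differ only when (3.3) fails.

### 3.2. Method 1: pairs of zeros

When (3.3) fails, put

$$v=\kappa\big(|f'(x)|+|f(x)|^{1/2}\big),\qquad \rho_k=v^{2^{k-1}},\qquad J=[x-3v,x+3v].$$

Let $u=f(x)/f'(x)$ if $|f(x)|\le v|f'(x)|$, and let $u=v$ otherwise. Put $\theta=\operatorname{sgn}u$ and $c_2=x-2u$. For $k=3,\dots,n$ proceed as follows.

1. Evaluate $f$ at $y_k=c_{k-1}+\theta\,l_k\,\rho_{k-1}$, where $l_k\le n$ is the least positive integer that gives a new node.
2. **Test** whether $H_k$ has two zeros in $J$ at least $\rho_{k-1}$ apart. If it does, let $y_{k+1}$ be its zero in $J$ nearest to $x$, leave the loop, and refine from $y_{k+1}$.
3. Otherwise put $\tau_i=|f(y_i)|^{1/2}$ and $c_k=P_k(0)$, where $\deg P_k<k$ and

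$$P_k(\tau_1)=x,\qquad P_k'(\tau_1)=2u/\tau_1,\qquad P_k(\tau_i)=y_i\quad(3\le i\le k). \tag{3.4}$$

If all tests fail, return $c_n$.

Formula (3.4) is the inverse interpolation of [2] applied to $|f|^{1/2}$, in the manner of the root-ratio methods [5, 8]. Even roots lose a sign, and such methods can lose order as a result (compare [9]). The shift in step 1 keeps the nodes on a known side of the pair until they come as close to it as its own width.

### 3.3. Method 2: larger clusters

This method depends on $m$ and uses the automatic value (3.2). When (3.3) fails, it maintains a point $y$ and a bound $\varepsilon$ for $\operatorname{dist}(y,Z)$. Initially $y=x$ and $\varepsilon=|f(x)|^{1/(2m)}$. There are two operations.

*Squaring.* Interpolate $f$ at $2m+1$ equally spaced points of $[y-\varepsilon,y+\varepsilon]$. Replace $y$ by a point of this interval where the interpolant has least modulus, and replace $\varepsilon$ by $\varepsilon^2$.

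*Run.* Put $w=\varepsilon^{1/5}$ and evaluate $f$ at $t_0=y+2w^4$ and $t_1=y+w^4$. Choose $q\in\{1,\dots,m\}$ so that $2^q$ is nearest to $|f(t_0)/f(t_1)|$. For $l=2,3,\dots$, let $Q_l$ have degree less than $l$ and satisfy $Q_l(|f(t_j)|^{1/q})=t_j$ for $0\le j<l$. Put

$$t_l=Q_l(0)+w^{1+2^l}. \tag{3.5}$$

Accept $t_l$ if it is defined, $|t_l-y|\le4\varepsilon$, and $|f(t_l)|\le w^{2^l}$.

The run ends at the first rejection or when the evaluations are used up. Its *length* $i$ is the index of the last accepted point. We take $i=1$ if no point is accepted, and $i=0$ if $f(t_0)$ and $f(t_1)$ cannot both be evaluated. If $2^i\ge20m$, replace $(y,\varepsilon)$ by $(t_i,\varepsilon^{2^i/(10m)})$. Otherwise leave the pair unchanged.

A *round* consists of one run followed by $b=\lceil\log_2(160m)\rceil$ squarings. The method performs rounds until the remaining evaluations do not allow it to continue, and then returns $y$.

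## 4. Convergence of the Methods

When $t$ and the nodes lie in the interval of condition (a), the interpolation remainder gives

$$|f(t)-H_k(t)|\le M|\Omega_k(t)|. \tag{4.1}$$

**Lemma 4.1.** Let $f(r^*)=0$, $s>0$, $0<\delta\le1/4$ and $I=[r^*-3\delta,r^*+3\delta]$. Suppose that $I$ and the nodes lie in the interval of (a), and that

$$|f'|\ge s,\qquad M|\Omega_k|\le s\delta\qquad\text{on }I.$$

Then $H_k$ has a zero within $\delta$ of $r^*$. If $y_{k+1}$ is such a zero, refining from it returns a point within $(4\delta)^{2^{n-k}}$ of $r^*$.

*Proof.* The numbers $f(r^*\pm\delta)$ have opposite signs and modulus at least $s\delta$. The first assertion follows from (4.1).

Put $\delta'=4\delta^2\le\delta$. On $I$ we have $|t-y_{k+1}|\le4\delta$, so $M|\Omega_{k+1}|\le s\delta'$. Hence $H_{k+1}$ has a zero within $\delta'$ of $r^*$, and its zero $y_{k+2}$ nearest to $y_{k+1}$ lies in $I$. By (4.1),

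$$s|y_{k+2}-r^*|\le|f(y_{k+2})|\le s\delta'.$$

The hypotheses now hold with $k+1$ and $\delta'$. Since $4\delta'=(4\delta)^2$, induction completes the proof. ∎

**Lemma 4.2.** Let $\tau_1>\tau_2>\cdots$ be finitely many positive nodes, each at most $2/3$ of its predecessor. Let the derivatives of $\psi$ of orders $1,\dots,n$ be bounded by $K$ on $[0,\tau_1]$. Let $P$ be the interpolation polynomial for values $\psi(\tau_i)+O(\eta)$ and, optionally, a slope $\psi'(\tau_1)+O(\eta/\tau_1)$ at $\tau_1$, with at most $n$ conditions in all. Then

$$|P(0)-\psi(0)|\lesssim K\prod_i\tau_i+\eta,$$

where $\tau_1$ is counted twice if the slope is used.

*Proof.* For exact data this is the interpolation remainder. It remains to bound the fundamental polynomials at $0$.

Every quotient $\tau_j/(\tau_j-\tau_i)$ with $i\ne j$ has modulus at most $3$. At $0$, the fundamental polynomial of a simple node is a product of such quotients, and that of the slope is $-\tau_1$ times such a product. The fundamental polynomials of the values sum to $1$, which bounds the remaining one. ∎

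**Lemma 4.3.** Suppose that (a) holds, $|x-r|\le1/4$, and $f'(x)^2\ge64M|f(x)|>0$. Let $r^*$ be the zero nearest to $x$, and put $d=|x-r^*|$. Then the regular branch returns a point within

$$\left(\frac{256Md^2}{|f'(r^*)|+d}\right)^{2^{n-2}} \tag{4.2}$$

of $r^*$.

*Proof.* Put $u=f(x)/f'(x)$ and $s=|f'(x)|/2$. Then $|u|\le s/(32M)$ and $u^2\le|x-r|/64$. Hence $[x-8|u|,x+8|u|]$ lies in the interval of (a), and $|f'-f'(x)|\le s/4$ on it. It follows that

$$d\le2|u|\le \frac{s}{16M},\qquad |f'(r^*)|+d\le4s.$$

Take $\delta=16Md^2/s\le d$. On the interval $I$ of Lemma 4.1 we have $|t-x|\le4d$, so $|f'|\ge s$ and $M|\Omega_2|\le s\delta$. The Newton point is within $Md^2/(4s)\le\delta$ of $r^*$. Lemma 4.1 with $k=2$ gives (4.2). ∎

As $x$ tends to a simple zero, $f'(x)^2/|f(x)|$ grows like $1/|x-r|$. Thus (3.3) and the hypothesis of Lemma 4.3 eventually hold. **Both methods therefore have order $2^{n-1}$ at every simple zero**, with either choice of $\kappa$.

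**Theorem 4.4.** *There are $\kappa_0,\varepsilon_0,C>0$, depending only on $n$ and $M$, with the following property. Let the zero $r$ satisfy (a) and (b) with $m=2$, and put $e=|x-r|$. If $\kappa\ge\kappa_0$ and $0<\kappa^3e\le\varepsilon_0$, then Method 1 satisfies*

$$\operatorname{dist}(T_f(x),Z)\le C\left(\frac{\kappa^3e^2}{|f'(r)|+e}\right)^{2^{n-2}}. \tag{4.3}$$

*If also $|f'(r)|\ge C\kappa e$, then*

$$|T_f(x)-r|\le C\,\frac{e^{2^{n-1}}}{|f'(r)|^{2^{n-2}}}. \tag{4.4}$$

*Proof.* Implied constants do not depend on $\kappa$. We enlarge $\kappa_0$ and decrease $\varepsilon_0$ finitely many times.

*Step 1: reduction.* Suppose that another zero is at least as near to $x$ as $r$ is. Rolle's theorem gives $|f'(r)|\le2Me$, so $e^2/(|f'(r)|+e)\gtrsim e$, and the hypothesis of (4.4) fails. It then suffices to prove (4.3) for the nearest zero, which satisfies (b) with $2M$ in place of $M$. All points used below stay in the original interval of (a).

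We may therefore assume that $r$ is a nearest zero. Put $\sigma=|f'(r)|+e$. If (3.3) holds, Lemma 4.3 proves both assertions.

Suppose from now on that (3.3) fails. Taylor's formula gives $|f(x)|\le Me\sigma$, and so

$$\sigma\le|f'(x)|+(M+1)e\le(\kappa Me\sigma)^{1/2}+(M+1)e.$$

Thus $\sigma\lesssim\kappa e$. For large $C$ this excludes the hypothesis of (4.4), which is now proved.

*Step 2: the pair of zeros.* Since $f'(r)$ is small, (b) bounds $|f''(r)|$ from below. Replacing $f$ by $-f$ does not change the method. We may thus assume that $f''\asymp1$ on a neighbourhood of $r$ whose size depends only on $M$.

There $f$ has one critical point $c$ and two zeros $r_-\le c\le r_+$, counted with multiplicity. Put $\Delta=r_+-r_-$ and $D=-f(c)$. Then

$$f(t)=(t-r_-)(t-r_+)a(t)=g(t)^2-D, \tag{4.5}$$

where

$$a(t)=f[r_-,r_+,t]\asymp1,\qquad g(t)=\pm(t-c)f[c,c,t]^{1/2}.$$

Choose the sign so that $g(x)\ge0$. On a fixed neighbourhood of $c$ we have $|g'|\asymp1$. By (a), $g$ and its inverse $\psi$ have bounded derivatives up to order $n$. Also $\psi(0)=c$ and $\Delta\asymp\sqrt D\asymp|f'(r)|$.

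As $r$ is a nearest zero, (4.5) gives $|f(x)|\gtrsim e^2$. Together with Step 1 this yields $|f'(x)|+|f(x)|^{1/2}\asymp\sigma$. Hence

$$v\asymp\kappa\sigma\lesssim\kappa^2e,\qquad v^2\lesssim\varepsilon_0\sigma,\qquad |x-c|+\Delta\lesssim\sigma. \tag{4.6}$$

In particular, $r_\pm\in[x-v,x+v]$ when $\kappa_0$ is large. Since $v\lesssim\kappa^3e^2/\sigma$, it suffices to bound the final error by $O(v^{2^{n-2}})$.

*Step 3: the test.* For the test with index $k$, write $\rho=\rho_{k-1}$ and $\Lambda=\max(\Delta,\rho)$. Steps 4 and 5 show by induction that, whenever this test is reached, all nodes lie in $J$ and

$$|\Omega_k(t)|\lesssim\rho\Lambda/\kappa\qquad\text{for }|t-c|\le2\Lambda. \tag{4.7}$$

We first derive the consequences for a given $k$. By Rolle's theorem, $f''-H_k''$ has a zero in $J$. The Newton form of $H_k$ shows that $|H_k'''|\lesssim1$ on $J$. Thus $H_k''=f''+O(v)$, and $H_k$ is strictly convex on $J$.

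Suppose that $\Delta<\rho/2$, and put $t_\pm=r_\pm\pm\rho/8$. By (4.5), $f(t_\pm)\gtrsim\rho^2$. By (4.1) and (4.7), $|f-H_k|\lesssim\rho^2/\kappa$ on $[t_-,t_+]$. For large $\kappa_0$ we obtain

$$H_k(t_\pm)>\max\{0,H_k(r_\pm)\}.$$

By convexity, all zeros of $H_k$ in $J$ lie in $(t_-,t_+)$. This interval is shorter than $\rho$, so the test fails.

Suppose instead that $\Delta\ge\rho/2$, so that $\Lambda\le2\Delta$. We have $|f'(r_\pm)|\asymp\Delta$ and $|f''|\le M$. By (4.7), for large $\kappa_0$, Lemma 4.1 applies at both $r_-$ and $r_+$ with

$$s\asymp\Delta,\qquad \delta\asymp\rho/\kappa,\qquad \delta\le\rho/8.$$

Thus $H_k$ has a zero within $\delta$ of each of $r_\pm$, and by convexity it has no other zero in $J$. In particular, the test succeeds if $\Delta\ge2\rho$.

We conclude that **a failed test implies $\Delta<2\rho_{k-1}$**. After a successful test, Lemma 4.1 bounds the final error by

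$$(4\delta)^{2^{n-k}}\le\rho_{k-1}^{2^{n-k}}=v^{2^{n-2}},$$

as required.

*Step 4: the first test.* Clearly $y_3\in J$. Call $x$ *distant* if $D\le g(x)^2/2$. In that case $|x-c|\asymp\sigma$. The quotient $f(x)/f'(x)$ is $O(\sigma)$ and has the sign of $x-c$. Hence $u=f(x)/f'(x)$ and $\theta=\operatorname{sgn}(x-c)$.

Moreover, $\tau_1=g(x)+O(\Delta)$ and $\tau_1\asymp\sigma$, so

$$x=\psi(\tau_1)+O(\Delta),\qquad \frac{2u}{\tau_1}=\frac{\tau_1}{g(x)}\,\psi'(g(x))=\psi'(\tau_1)+O(\Delta/\tau_1). \tag{4.8}$$

Lemma 4.2 gives $|c_2-c|\lesssim\sigma^2+\Delta$. This is the case $i=2$ of

$$|c_i-c|\lesssim\rho_i/\kappa^2+\Delta, \tag{4.9}$$

and it implies $|y_3-c|\lesssim\Lambda$.

If $x$ is not distant, then $\sigma\lesssim\Delta$, and $|y_3-c|\lesssim v\lesssim\kappa\Lambda$. In both cases, for $|t-c|\le2\Lambda$,

$$|\Omega_3(t)|\lesssim\sigma^2\kappa\Lambda\lesssim\rho_2\Lambda/\kappa.$$

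This proves (4.7) for $k=3$.

*Step 5: later tests.* Suppose that tests $3,\dots,k$ fail. Then $\Delta<2\rho_{k-1}\le2v^2$, so $x$ is distant by (4.6). By induction we may assume (4.9) for $2\le i<k$. For $3\le i\le k$ it gives

$$\theta(y_i-c)=l_i\rho_{i-1}+O(\rho_{i-1}/\kappa^2+\Delta).$$

Hence $g(y_i)\ge-O(\Delta)$. Since $\big|\tau_i-|g(y_i)|\big|\le\sqrt D$, we obtain

$$\tau_i=g(y_i)+O(\Delta),\qquad y_i=\psi(\tau_i)+O(\Delta).$$

For $3\le i<k$ we have $\Delta<2\rho_{i-1}^2$, and so $\tau_i\asymp\rho_{i-1}$. Also $\tau_k\lesssim\rho_{k-1}$. By (4.6), the nodes $\tau_1,\tau_3,\dots,\tau_k$ are separated as Lemma 4.2 requires. That lemma and (4.8) give

$$|c_k-c|\lesssim\sigma^2\rho_2\cdots\rho_{k-1}+\Delta\lesssim\rho_k/\kappa^2+\Delta,$$

because $v^2\rho_2\cdots\rho_{k-1}=\rho_k$. This is (4.9) for $i=k$.

If $k<n$, put $\Lambda=\max(\Delta,\rho_k)\le2\rho_{k-1}$. Then $|y_{k+1}-c|\lesssim\Lambda$, so $y_{k+1}\in J$. For $|t-c|\le2\Lambda$,

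$$|\Omega_{k+1}(t)|\lesssim\sigma^2\rho_2\cdots\rho_{k-1}\Lambda\lesssim\rho_k\Lambda/\kappa^2.$$

This proves (4.7) for $k+1$.

If $k=n$, the output satisfies $|c_n-r|\lesssim\rho_n+\Delta\lesssim\rho_{n-1}=v^{2^{n-2}}$. ∎

**Corollary 4.5.** *Assume (a) and (b) with $m=2$.*

*(i) Fix $\kappa\ge\kappa_0$. There are $\varepsilon,C'>0$, depending only on $n$, $M$ and $\kappa$, such that the iterates of Method 1 converge to a zero whenever $|x_0-r|\le\varepsilon$. The distances $d_i=\operatorname{dist}(x_i,Z)$ satisfy $d_{i+1}\le C'd_i^{\,2^{n-2}}$ for all $i\ge0$.*

*(ii) With the automatic value (3.2), and $e$ sufficiently small in terms of $n$ and $M$,*

$$\operatorname{dist}(T_f(x),Z)\lesssim\big(e\ln^3(1/e)\big)^{2^{n-2}}.$$

*Proof.* (i) The preceding proof works with the nearest zero. While $\kappa^3|x_i-r|\le\varepsilon_0$, it gives the stated inequality and also $|x_{i+1}-x_i|\le C'd_i$. For small $\varepsilon$, the $d_i$ at least halve at each step. The iterates therefore stay in this neighbourhood and converge to a zero.

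(ii) We may take $r$ to be a nearest zero. Then $e^2\lesssim|f(x)|\le Me$. The lower bound follows from Taylor's formula if $|f'(r)|\ge Me$, and from the factorization (4.5) otherwise. Hence $\kappa\asymp\ln(1/e)$, and Theorem 4.4 applies. ∎

**Theorem 4.6.** *Put $B=2+b(2m+1)$ and $\gamma_m=2^{-2-mB}/(40m^2)$. Method 2 has uniform order $\gamma_m2^n$ on zeros satisfying (a), (b) and (c).*

*Proof.* Let $|x-r|$ be small in terms of $n$, $m$ and $M$. Since $|f(x)|\le M|x-r|$, we have $\kappa\ge64M$. In the regular branch, Lemma 4.3 gives the larger order $2^{n-2}$. Consider the other branch, where every value of $\varepsilon$ is small.

*Step 1: the bound $\operatorname{dist}(y,Z)\le\varepsilon$ is maintained.* Each change of $(y,\varepsilon)$ moves $y$ by at most $4\varepsilon$ and replaces $\varepsilon$ by at most $\varepsilon^2$. Thus all values of $y$ stay where (c) applies.

By (c), $|f(y)|\le\varepsilon^{2m}$ implies $\operatorname{dist}(y,Z)\le\varepsilon$. This covers the initial pair and every change made by a run.

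In a squaring, the interpolation error is $O(\varepsilon^{2m+1})$ and the interval contains a zero. The new point therefore has residual $O(\varepsilon^{2m+1})$. By (c), its distance from $Z$ is $O(\varepsilon^{2+1/m})$, which is at most $\varepsilon^2$.

Choose a zero $r^*$ within the final $\varepsilon$ of the output. Summing the moves shows that $|y-r^*|\le6\varepsilon$ for every pair that occurred. Put

$$a_j=\frac{f^{(j)}(r^*)}{j!},\qquad A(\delta)=\max_{1\le j\le m}|a_j|\delta^j.$$

As $r^*$ is close to $r$, condition (b) gives $A(\delta)\gtrsim\delta^m$ for $\delta\le1$. The function $\ln A$ is convex and piecewise linear in $\ln\delta$. It has at most $m-1$ corners, and we call the corresponding values of $\delta$ *breaks*.

*Step 2: if a run of length $i$ ends in a rejection, then $[w^{2^{i+2}},w]$ contains a break.* Suppose not. Then a single index $k$ attains the maximum defining $A$ on this whole interval. Put $\eta=w^{2^{i+2}-1}$ and write

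$$F(\xi)=\frac{f(r^*+w\xi)}{a_kw^k}=\xi^kG(\xi)+\sum_{j=1}^{k-1}\beta_j\xi^j,\qquad G(0)=1.$$

Maximality at the left endpoint gives $|\beta_j|\le\eta^{k-j}$. Maximality at the right endpoint gives $|a_j|w^j\le|a_k|w^k$ for $j\le m$, and $w^m\lesssim|a_k|w^k$.

By (a) and Taylor's formula, the derivatives of $F$ of orders $k,\dots,n+m$ are bounded on $[-1,1]$. Hence $G$ has bounded derivatives up to order $n$. On a fixed neighbourhood of $0$, so do $g(\xi)=\xi G(\xi)^{1/k}$ and its inverse $\psi$. On that neighbourhood,

$$|F(\xi)|^{1/k}=|g(\xi)|+O(\eta)\qquad\text{if }|\xi|\ge\eta/w. \tag{4.10}$$

In particular, every zero of $f$ within $7\varepsilon$ of $r^*$ is within $\eta\le w^7$ of $r^*$. Since $\operatorname{dist}(y,Z)\le\varepsilon$, it follows that $|y-r^*|\le2\varepsilon$.

Write $t_l=r^*+w\xi_l$. Then $\xi_0=2w^3(1+O(w))$ and $\xi_1=w^3(1+O(w))$. By (4.10), $|f(t_0)/f(t_1)|=2^k(1+O(w))$, so the run chooses $q=k$. We claim that

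$$\xi_l=w^{2^l}(1+O(w))\qquad(2\le l\le i+1). \tag{4.11}$$

In this range $\eta\le w^{2^l+3}$. Assume (4.11) for smaller indices. By (4.10), the nodes $|F(\xi_j)|^{1/k}$ with $j<l$ are separated as in Lemma 4.2, and the values $\xi_j$ agree with those of $\psi$ up to $O(\eta)$. Multiplying all nodes by a common factor does not change the interpolated value at $0$. Therefore

$$\frac{|Q_l(0)-r^*|}{w}\lesssim\xi_0\xi_1\cdots\xi_{l-1}+\eta\lesssim w^{2^l+2}.$$

With (3.5), this proves (4.11).

Consequently $t_{i+1}$ is defined, and $|t_{i+1}-r^*|\le2w^{1+2^{i+1}}\le2\varepsilon$. Hence $|t_{i+1}-y|\le4\varepsilon$ and $|f(t_{i+1})|\le w^{2^{i+1}}$. The point is accepted, a contradiction.

*Step 3: counting.* A run of length $i$ multiplies $\ln(1/\varepsilon)$ by at least $2^i/(20m)$. A complete round therefore multiplies it by at least $2^{i+3}$. So the intervals of Step 2 that belong to different rounds are disjoint.

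Every complete round contains a rejection. There are thus at most $m-1$ complete rounds, followed by one incomplete round. A round whose run has length $i$ accounts for at most $i+B$ evaluations, including any left unused at the end. Hence the lengths sum to at least $n-2-mB$, and the final bound satisfies

$$\ln\frac1\varepsilon\ \ge\ \frac{2^{n-2-mB}}{20m}\cdot\frac1{2m}\ln\frac1{|f(x)|}.$$

Thus $\operatorname{dist}(T_f(x),Z)\le(M|x-r|)^{\gamma_m2^n}$. ∎

## 5. Optimality of the Methods

We build on Colbrook's adversary argument [3]. The first lemma restates what we need from Lemma 2.1 and Section 3.3 of that paper, and we include its proof. Proposition 5.2 then adds two features: it tracks a small derivative, and it keeps several zeros undetermined at once. We write $\Pi_d$ for the polynomials of degree at most $d$.

**Lemma 5.1.** Let $L_1,\dots,L_n$ be real linear functionals on $\Pi_n$. There are sets $S_1,\dots,S_n\subset\mathbb C$, each with at most $C_n$ points, and nonzero real polynomials $q_k\in\Pi_k$ for $0\le k\le n$, with the following properties. Both $S_k$ and $q_k$ depend only on $L_1,\dots,L_k$, and these functionals annihilate $q_k$. If $D_1\ge\dots\ge D_k>0$ and $\operatorname{dist}(a,S_i)\ge D_i$ for $i\le k$, then

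$$|q_k^{(j)}(a)|\le\frac{C_n|q_k(a)|}{D_kD_{k-1}\cdots D_{k-j+1}}\qquad(0\le j\le k). \tag{5.1}$$

Here $C_n$ depends only on $n$, and an empty product equals $1$.

*Proof.* Colbrook's localisation lemma states the following. If an $l$-dimensional complex subspace of $\Pi_n$ contains a nonzero polynomial with $l$ zeros in a closed disc of radius $R$, then its Wronskian has a zero in the concentric closed disc of radius $C_nR$.

To recall why, note that the case $R=0$ is immediate, and otherwise rescale to the unit disc. If no constant worked, compactness would give a limit subspace that still contains such a polynomial. By Hurwitz's theorem, its Wronskian would have no zeros and would be constant. A basis with distinct degrees $d_1,\dots,d_l$ has a Wronskian of degree $\sum d_i-l(l-1)/2$. The limit subspace would therefore be $\Pi_{l-1}$, a contradiction.

Let $V_{i,d}$ be the common kernel of $L_1,\dots,L_i$ in $\Pi_d$. Let $S_i$ consist of the zeros of the Wronskians of the nonzero spaces $V_{i,d}$ with $d\le n$. Let $q_k$ be the monic polynomial of least degree $d\le k$ annihilated by $L_1,\dots,L_k$.

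As $i$ goes from $0$ to $k$, $\dim V_{i,d}$ falls from $d+1$ to $1$ in steps of at most one. Choose distinct indices $i_1,\dots,i_d\in\{1,\dots,k\}$ with $\dim V_{i_l,d}=l$. Order the zeros $z_1,\dots,z_d$ of $q_k$ by increasing distance from $a$. Since $q_k\in V_{i_l,d}$, localisation gives $|a-z_l|\ge D_{i_l}/C_n$.

Expanding $q_k(a+z)/q_k(a)=\prod_l\big(1+z/(a-z_l)\big)$ proves (5.1), after enlarging $C_n$. ∎

**Proposition 5.2.** Let $0<\varepsilon\le1$. Let $b_0,\dots,b_n>0$ satisfy $b_0=\varepsilon b_1$ and $\varepsilon b_{j+1}\le b_j$. Let $D_1\ge\dots\ge D_{n+1}>0$ satisfy

$$b_1D_{k+1}\le b_jD_kD_{k-1}\cdots D_{k-j+1}\qquad(0\le j\le k\le n). \tag{5.2}$$

Consider the family

$$f_\xi(t)=f_0(t)+\exp(-t^2)\sum_{j=0}^n\xi_jb_jt^j,\qquad \max_j|\xi_j|\le\eta. \tag{5.3}$$

Suppose that $f_\xi$ has zeros $r_1(\xi),\dots,r_\mu(\xi)$, depending smoothly on $\xi$, with

$$|r_l|\le K\varepsilon,\qquad b_1/K\le|f_\xi'(r_l)|\le Kb_1.$$

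Then for every $n$-evaluation method there is a $\xi$ such that

$$|T_{f_\xi}(0)-r_l(\xi)|\ge\alpha D_{n+1}\qquad(1\le l\le\mu),$$

where $\alpha>0$ depends only on $n$, $\mu$, $K$ and $\eta$.

*Proof.* In this proof, implied constants depend only on $n$, $\mu$, $K$ and $\eta$. We may assume that the method always makes $n$ requests. Its $i$th request, applied to $\exp(-t^2)q(t)$, defines a functional $L_i$ on $\Pi_n$. Use the sets of Lemma 5.1, and let $S_{n+1}$ consist of the output.

For $k=0,\dots,n+1$ we find a parameter with $\max_j|\xi_j|\le k\eta/(n+1)$ whose execution satisfies

$$\operatorname{dist}(r_l(\xi),S_i)\ge\alpha_kD_i\qquad(i\le k,\ l\le\mu), \tag{5.4}$$

with $\alpha_k\gtrsim1$. The case $k=n+1$ is the assertion. For $k=0$ take $\xi=0$ and $\alpha_0=1$.

Suppose that $\xi$ has been found for some $k\le n$. Normalize $q_k$ as $q=\sum_j\zeta_jb_jt^j$ with $\max_j|\zeta_j|=1$, and put $h=\exp(-t^2)q$. The functions

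$$f_\xi+\lambda h,\qquad 0\le\lambda\le\eta/(n+1),$$

belong to (5.3) and give the same first $k$ answers. They therefore have the same sets $S_1,\dots,S_{k+1}$.

Expand $q$ about $r_l=r_l(\xi)$. The inequalities $\varepsilon b_{j+1}\le b_j$, followed by (5.1), (5.4) and (5.2), give

$$1\lesssim\max_j\frac{|q^{(j)}(r_l)|}{b_j}\lesssim\frac{|q(r_l)|}{b_1D_{k+1}}.$$

Thus $V_l:=|h(r_l)|/b_1\gtrsim D_{k+1}$.

Along the segment,

$$\frac{dr_l}{d\lambda}=-\frac{h(r_l)}{(f_\xi+\lambda h)'(r_l)}.$$

The conditions on the $b_j$ give $|h'|\lesssim b_1$ on $[-K\varepsilon,K\varepsilon]$. Hence $\big|\frac{d}{d\lambda}h(r_l)\big|\lesssim|h(r_l)|$. By Gronwall's inequality, $r_l$ moves monotonically with speed $\asymp V_l$ on the whole segment.

Fix $l$ and $i\le k+1$. If $i\le k$ and $r_l$ moves by at most $\alpha_kD_i/2$ in total, its distance from $S_i$ stays at least $\alpha_kD_i/2$. In every other case $V_l\gtrsim D_i$. Since $S_i$ has boundedly many points, the set of $\lambda$ with $\operatorname{dist}(r_l,S_i)<\alpha D_i$ then has length $O(\alpha)$.

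For a sufficiently small $\alpha=\alpha_{k+1}\le\alpha_k/2$, these finitely many sets do not cover the segment. Any remaining $\lambda$ gives (5.4) for $k+1$. ∎

**Theorem 5.3.** *Let $n\ge m$. There are $M,\alpha>0$, depending only on $n$ and $m$, such that the following hold for every $n$-evaluation method and every $0<\varepsilon\le1$.*

*(i) For each $s\in[\varepsilon,1]$ there is an $f$ whose zero $r$ nearest to $0$ has type $(2,M)$ and satisfies*

$$\tfrac34\varepsilon\le r\le\tfrac54\varepsilon,\qquad \tfrac14s\le|f'(r)|\le2s,\qquad |T_f(0)-r|\ge\alpha\,(\varepsilon^2/s)^{2^{n-2}}.$$

*(ii) There is an $f$ with a zero of type $(m,M)$ in $[\frac34\varepsilon,\frac54\varepsilon]$ such that*

$$\operatorname{dist}(T_f(0),Z)\ge\alpha\,\varepsilon^{2^{n-m}}.$$

*Proof.* Implied constants here depend only on $n$ and $m$. Write $\phi=f_\xi-f_0$ in (5.3), and take $\eta$ small in terms of $n$ and $m$. In both parts $b_j\le1$, so $\phi$ and its derivatives up to order $n+m$ are $O(\eta)$ on $\mathbb R$. This will give (a) and (b) at once.

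(i) Take $f_0(t)=(t-\varepsilon)(t-\varepsilon-s)$, with $b_0=s\varepsilon$, $b_1=s$, and $b_j=1$ for $j\ge2$. On $[\frac34\varepsilon,\frac54\varepsilon]$ we have

$$s/2\le-f_0'\le3s/2,\qquad |\phi|\lesssim\eta s\varepsilon,\qquad |\phi'|\lesssim\eta s.$$

So $f_\xi$ has exactly one zero $r$ there, and $s/4\le-f_\xi'(r)\le2s$. Also $f_\xi''\ge1$ on $\mathbb R$. This gives (c) and shows that the other zero lies to the right of $r$.

Put $D_1=D_2=\varepsilon$ and $D_{k+1}=(\varepsilon^2/s)^{2^{k-2}}$ for $k\ge2$. For $j=0,1$, condition (5.2) follows from the monotonicity of the $D_k$. For $j\ge2$ it follows from the identity $D_1\cdots D_k=sD_{k+1}$, valid for $k\ge2$. Apply Proposition 5.2 with $\mu=1$.

(ii) Take $f_0(t)=\prod_{l=1}^m(t-l\varepsilon)$ and $b_j=\varepsilon^{\max(m-j,0)}$. Choose $\beta\le1/4$, depending only on $m$, so that $|f_0'|\asymp\varepsilon^{m-1}$ on each interval $I_l=[(l-\beta)\varepsilon,(l+\beta)\varepsilon]$. Outside these intervals, $|f_0(t)|\gtrsim(\varepsilon+|t|)^m$. We also have

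$$|\phi(t)|\lesssim\eta(\varepsilon+|t|)^m\ \text{ on }\mathbb R,\qquad |\phi'|\lesssim\eta\varepsilon^{m-1}\ \text{ on each }I_l.$$

Thus $f_\xi$ has one simple zero in each $I_l$ and no other real zero. The same estimates give $|f_\xi'|\asymp b_1$ on each $I_l$, and they give (c).

Put $D_1=\dots=D_m=\varepsilon$ and $D_{k+1}=\varepsilon^{2^{k-m}}$ for $k\ge m$. For $k\le m$, both sides of (5.2) equal $\varepsilon^m$. For $k>m$, (5.2) follows from

$$b_1D_{k+1}=D_1\cdots D_k,\qquad D_1\cdots D_{k-j}\le\varepsilon^{k-j}\le b_j.$$

Apply Proposition 5.2 to all $m$ zeros. ∎

Part (i) shows that (4.4) is optimal up to a constant factor. Since $M$ is fixed in Theorem 5.3, both lower bounds also apply to methods that are given $M$. Combining part (ii) with Corollary 4.5(ii) and Theorem 4.6 gives the following.

**Corollary 5.4.** *For $n\ge3$ and $2\le m\le n$,*

$$p(n,2)=2^{n-2},\qquad \gamma_m2^n\le p(n,m)\le2^{n-m}.$$

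*In particular, for each fixed $m$, the efficiency index $p(n,m)^{1/n}$ tends to $2$.*

## 6. Some Particular Forms

### 6.1. Four and five evaluations

For $n=4$, Method 1 uses three values of $f$ and one of $f'$, as (1.2) does. In the regular branch, $y_3$ is the Newton point, $y_4$ is a zero of the quadratic $H_3$, and the output is a zero of the cubic $H_4$. In the other branch, when the first test fails, (3.4) reduces to

$$c_3=c_2+\frac{y_3-c_2-2u\lambda}{(1-\lambda)^2},\qquad \lambda=\left|\frac{f(y_3)}{f(x)}\right|^{1/2}.$$

Under the hypotheses of Theorem 4.4, with $\kappa$ fixed,

$$\operatorname{dist}(T_f(x),Z)\le C(M,\kappa)\,\frac{e^8}{(|f'(r)|+e)^4}.$$

For $n=5$, the method has order sixteen at every simple zero. Under the same hypotheses its error is at most $C(M,\kappa)e^8$, however close the two zeros are. By Theorem 5.3(ii), no four-evaluation method has this uniform eighth-order bound.

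### 6.2. Examples

**Example 6.1.** Apply (1.2), with the admissible weights $\omega(t)=1/(1-2t)$ and $W(t)=1+t$, to $f(t)=t^2-a^2$. The ratio $x_+/x$ is a rational function of $a/x$. At $a=0$ we have $w=x/2$, $z=x/4$, and

$$x_+=\frac x4-\frac{17}{16}\cdot\frac{x}{10}=\frac{23}{160}\,x.$$

Now take $a=x^2$ and let $x\to0^+$. Both zeros are simple, but one step multiplies the error by a factor tending to $23/160$. This member of (1.2) therefore has no uniform order above one. On the same functions, Method 1 with $n=4$ and fixed $\kappa\ge\kappa_0$ has error at most a constant times $x^4$.

**Example 6.2.** Every zero of $\cos t-\beta$, with $|\beta|\le1$, satisfies (a) and (b) with $m=2$ and $M=\sqrt2$. Corollary 4.5 gives one convergence radius and one error constant for all these equations, including $\beta=\pm1$.

**Example 6.3.** Kepler's function $f(t)=t-a\sin t-\beta$, with $0\le a\le1$, is monotone and satisfies $f'+f'''=1$. Its zero has type $(3,M)$ with $M$ independent of $a$ and $\beta$. Theorem 4.6 applies uniformly, up to and including the singular case $a=1$, $\beta=0$.

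## 7. Conclusions

The optimal order $2^{n-1}$ at simple zeros is compatible with a convergence radius and an error bound that survive the coalescence of two zeros. For functions with bounded derivatives and $|f'(r)|+|f''(r)|$ bounded below, the best uniform order is $2^{n-2}$. Method 1 attains it when its parameter is chosen from these bounds, and attains it up to a logarithmic factor without them.

For larger clusters with a Hölder error bound, uniformity costs a number of evaluations that does not grow with $n$. Our constant $\gamma_m$ is very small, so Method 2 is of theoretical interest only. The exact value of $p(n,m)$ for $n>m\ge3$ is left open. We have counted evaluations only, and have not analysed rounding errors or the cost of solving the interpolation equations.
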